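# Meeting Prediction and Delay-Throughput Tradeoff in ICMNs with Constant-Speed Random Direction Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittently connected mobile networks (ICMNs) are often analyzed by replacing the motion of the nodes with independent Poisson meeting processes. For $n$ nodes at fixed density, this predicts delay $\Omega(n)$ at every fixed load. We ask whether the prediction holds for algorithms that know only what the Poisson model lets them know: who met whom, and when. We consider random direction mobility on a torus, with a common speed and with legs comparable in length to the side of the torus. A fair coin picks the transmitter at each meeting, and algorithms have free access to the meeting log of the whole network. We first show that the log reveals the near future. A weighted count of six-node patterns identifies all but an arbitrarily small fraction of the next $\Theta(\sqrt n)$ meetings of a node, with equally few false alarms. We then show that the optimal delay of uncoded routing is $\Theta(\sqrt n)$ at every fixed load below half the capacity, and $\Theta(n)$ at every fixed load strictly between half and full capacity. Knowing all trajectories in advance improves neither order.

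**Keywords:** Intermittently connected mobile network · Delay-throughput tradeoff · Poisson approximation · Random direction mobility · Contact prediction

## 1 Introduction

In an ICMN, packets advance by being carried and handed over when two nodes meet. Groenevelt et al. [2] observed that, under common mobility models, the meetings of a given pair are close to a Poisson process of some rate $\beta$. Much later work takes these processes to be exactly Poisson and independent across pairs.

For that model, Chen, Shen, Zhu and Jiang [1] showed that the throughput capacity is $\mu=n\beta/4$. They also showed that any routing algorithm with arrival rate $\lambda=\rho\mu$ has mean delay

$$D\ \ge\ \frac{(1-\ln 2)\lambda}{2(n-1)\beta^2}\ \ge\ \frac{(1-\ln 2)\rho}{8\beta}.\tag{1}$$

They transferred (1) to random direction mobility by matching $\beta$. At fixed density, speed and range, it then gives delay $\Omega(n)$.

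An algorithm that knows positions and headings can be expected to beat (1), since the Poisson model has no such data. A fair test of the approximation should therefore withhold them. This leads to our question: *does (1) hold under random direction mobility for algorithms that see only the log of past meetings?*

It does not. Our contributions, all for the constant-speed torus model of Section 3 with free access to the log, are as follows.

- We show that future meetings can be predicted from past ones, with precision and recall arbitrarily close to one. This holds at every fixed density, however small (Theorem 1). In the Poisson model the log says nothing about the future.
- For every fixed $\rho<1/2$ we give a log-based algorithm with delay $O(\sqrt n)$, and we show that this order is optimal. Thus (1) is off by a factor of order $\sqrt n$ (Theorem 2).
- For every fixed $\rho\in(1/2,1)$ we show that the optimal delay is $\Theta(n)$, even if all trajectories are known in advance. Above half capacity, the Poisson model gives the right order (Theorem 2).

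Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats prediction and Section 5 treats delay. Section 6 gives a numerical example, and Section 7 concludes.

## 2 Related Works

Grossglauser and Tse [3] showed that two-hop relaying gives constant throughput per node. Neely and Modiano [4] proved a linear delay-throughput tradeoff under i.i.d. mobility by counting transmissions, and [1] adapts their method. Our converse also counts transmissions. Sharma et al. [5] studied such tradeoffs for families of random walk and random direction models.

Straight-line motion is known to permit fast delivery. Jacquet, Mans and Rodolakis [6] construct fast journeys from geometric information. Jacquet et al. [7] use geographic routing to obtain throughput of order $1/(\log n\log\log n)$ with delay of the order of the time needed to cross the network. In a different network model, Bogo and Peserico [8] obtain non-vanishing throughput and bounded delay under ballistic mobility. We therefore do not claim crossing-time delay as new in itself. What we add is that it needs no geometric input, and that it is possible up to a sharp load.

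Meeting histories are used heuristically in routing [9]. Whitbeck et al. [10] infer plausible movements from contact traces. Tabaghi et al. [11] recover trajectories from measured distances, and Li et al. [12] study when collision data identify positions. We know of no earlier proof that the meeting log of random direction mobility predicts individual meetings.

The geometry behind our rule is classical. It is the double ruling of a hyperboloid [13], whose finite analogue is the regularity of lines in the generalized quadrangle $Q(4,q)$ [14]. We prove the form that we need.

## 3 System Models and Definitions

### 3.1 Network Model

There are $n$ nodes on a torus of side $L$, with speed $v$ and transmission range $d$. We choose units with $L=v=1$ and put $r=d/L$. Fixed density means

$$nr^2\to\kappa\in(0,\infty).$$

For fixed $d$ and $v$, one time unit corresponds to a physical time $L/v=\Theta(\sqrt n)$.

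A *meeting* is an instant at which the distance between two nodes drops below $r$. As in [1], a fair coin tossed at that instant picks the transmitter, which may send one packet, and interference is ignored.

### 3.2 Mobility Model

Nodes move independently along straight *legs*, without pauses. Headings are independent and uniform. Leg durations are i.i.d., with a fixed bounded density supported on an interval $[T_{\min},T_{\max}]\subset(0,\infty)$. The motion is stationary, so positions are uniform. The pairwise meeting rate is $\beta=8r/\pi$ (see Section 4.1), and we put $\mu=n\beta/4$.

### 3.3 Traffic Model and Algorithms

Sources are matched to destinations by an arbitrary permutation without fixed points. Packets arrive at each source as a Poisson process of rate $\lambda=\rho\mu$, where $\rho$ is fixed. Buffers are unlimited. Packets may be copied but not coded.

The *log* lists the time, the two nodes and the transmitter of every past meeting. An algorithm is *log-based* if its decisions depend only on the log, past arrivals and its own random choices. It may be centralized, and control information is free. The bound (1) covers such algorithms in the Poisson model.

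### 3.4 Performance Metrics

If $Q(t)$ is the number of undelivered packets, the *mean delay* is

$$D=\limsup_{T\to\infty}\frac1{n\lambda T}\int_0^T\mathbb E\,Q(t)\,dt .$$

Let $D^*(\rho)$ be its infimum over log-based algorithms.

We write $\mathcal F_t$ for the entire history up to time $t$, including positions. The letter $C$ denotes constants that depend only on the law of the leg durations. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the other parameters fixed.

## 4 Prediction of Meetings

**Theorem 1.** *In the model of Section 3, for every $\varepsilon>0$ and every sufficiently small $\delta>0$, there are a constant $T_0$ and a rule with the following property. From the meetings in $(t-3\delta,t)$, the rule decides whether a given pair will meet in $(t,t+\delta)$, and whether it will meet in $(t+\delta,t+2\delta)$. For all large $n$, each decision is wrong with probability at most $\varepsilon\beta\delta$, conditionally on $\mathcal F_{t-T_0}$.*

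A pair meets in such an interval with probability about $\beta\delta$. Missed meetings and false alarms are therefore both rare compared with true meetings. Each node has $\Theta(\sqrt n)$ meetings in the interval.

Section 4.1 collects basic estimates. Section 4.2 shows that eight exact collisions among six nodes force a ninth. With a positive range, this only forces a near miss at distance $O(r)$. Section 4.3 shows that the *number* of such patterns separates meetings from near misses.

### 4.1 Basic Estimates

Call a time interval *short* if each node turns at most once in it and any six nodes connected by meetings in it can be drawn in the plane. All sufficiently small intervals are short.

Identify the plane with $\mathbb C$. A *line* is a trajectory $a(t)=a(0)+tA$ with $A=e^{2i\varphi}$. If a second line $b$ has velocity $B=e^{2i\psi}$, then

$$A-B=2i\sin(\varphi-\psi)\,e^{i(\varphi+\psi)}.\tag{2}$$

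Hence

$$\omega(a,b)=\operatorname{Re}\big[(a(t)-b(t))\,e^{-i(\varphi+\psi)}\big]$$

does not depend on $t$. For $A\ne B$, its absolute value is the least distance between the two nodes. It follows that a line passing through a point $x$ at time $t$, with uniform heading, comes within $r$ of $b$ with probability at most

$$\min\{1,\ r/|x-b(t)|\}.\tag{3}$$

Given its turning times, a trajectory has the *uniform law* if its initial position and its headings are independent and uniform. Consider the circle of radius $r$ around a prescribed unit-speed trajectory. At relative speed $\nu$, a node with the uniform law enters through an arc at rate at most $\nu$ times the length of the arc. Its total rate of entry is $2r\nu$. The mean of $\nu$ is $4/\pi$, which gives $\beta=8r/\pi$.

Up to isometry, a pair of non-parallel lines is described by $\gamma=\varphi-\psi\in(0,\pi/2]$, the time $t^*$ of closest approach, and $u=\omega/r$. For nearby lines with the uniform law, the same computation gives the distribution

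$$\frac{4r}{\pi}\,\sin\gamma\;d\gamma\,dt^*\,du.\tag{4}$$

**Lemma 1.** *For each $\eta\in(0,1)$ there is a $T_0$ such that the following hold conditionally on $\mathcal F_{t-T_0}$. The trajectories are independent. Given also its turning times, each trajectory from time $t$ onward has density in $[1-\eta,1+\eta]$ with respect to the uniform law. A node turns in a given interval of length $\ell$ after $t$ with probability at most $C\ell$.*

*Proof.* At least $T_0/T_{\max}-2$ complete legs lie in $(t-T_0,t)$. A leg of duration $T$ multiplies the $k$th Fourier coefficient of the position by the Bessel function $J_0(2\pi|k|T)$. For $k\neq0$ this is at most $\min\{1-1/C,\ C|k|^{-1/2}\}$ in absolute value. So the density of the position at the last turn before $t$ tends uniformly to $1$ as $T_0\to\infty$. Later headings are independent of this position.

For the last claim, let $\ell\le1$. A turn in the interval ends a leg that starts at one of boundedly many earlier turns, and the duration of that leg has bounded density. ∎

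Under this conditioning, the probability that a node meets a prescribed trajectory in a short interval of length $\delta$ after $t$ is

$$\le(1+\eta)\beta\delta,\qquad\text{and}\qquad\ge(1-\eta)(1-C\delta)\beta\delta\ \text{ if that trajectory is straight.}\tag{5}$$

**Lemma 2.** *Fix a short interval of length $\ell\ge r$, a number $\ell'\in(0,\ell]$, and all turning times. Let $q(a,a')$ be the probability that a node $b$ with the uniform law meets the trajectories $a$ and $a'$ at two instants of the interval that are at least $\ell'$ apart.*

*(a) If $b$ does not turn, then $q\le Cr^2\ell/\ell'$ for all $a,a'$.*

*(b) If $a,a'$ are independent with the uniform law, then $\mathbb E\,q^4\le Cr^8\ell^2(\ell/\ell')^4$.*

*Proof.* (a) By symmetry, consider the case in which the relative speed $\nu$ at the meeting with $a$ is at most the relative speed at the meeting with $a'$. Fix the leg of $a'$ that is met, and extend it to a line.

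Parametrize $b$ by the time $t$ of its meeting with $a$, its entry point $x$ and its heading. Put $y=|x-a'(t)|$. The other meeting forces $\nu\ell'\le y+r$. By (3), the probability is at most

$$\ell\cdot2\pi r\cdot\sup_y\frac{y+r}{\ell'}\min\Big\{1,\frac ry\Big\}\le\frac{4\pi r^2\ell}{\ell'} .$$

(b) Part (a) covers two meetings on the same leg of $b$. Otherwise $b$ turns between them, at a time $s$ and a uniform point $x$, with independent headings before and after. Fix legs of $a$ and $a'$ and extend them to lines. By (3), their contribution is at most

$$2\int_{|x-a(s)|\le C\ell}\frac{r^2\,dx}{|x-a(s)|\,|x-a'(s)|}\le Cr^2\log\frac{C\ell}{|a(s)-a'(s)|}.$$

Also, $q=0$ unless $a$ and $a'$ are within distance $C\ell$. Integrating the fourth power over the uniform position of $a'$ proves (b). ∎

### 4.2 The Six-Node Law

A *pattern* consists of distinct nodes $a_1,a_2,a_3,b_1,b_2,b_3$ such that $a_i$ meets $b_j$ in the observation window for all $(i,j)\ne(3,3)$. Let $t_{ij}$ be the time of the first such meeting, and let $\mathbf t$ be the vector of these eight times. We call $(a_3,b_3)$ the *target pair* and the other four nodes *helpers*.

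In this subsection and the next, we work in the plane with observation window $(-3,0)$. Let $U$ be the set of $\mathbf t\in(-3,0)^8$ with distinct entries that satisfy two conditions:

1. The Möbius map sending $t_{1j}$ to $t_{2j}$ for $j=1,2,3$ has a fixed point $t_0+iR$ with $R>0$.
2. With $\Theta_{ij}=\operatorname{arccot}((t_{ij}-t_0)/R)$, the angle $\Theta=\Theta_{13}+\Theta_{31}-\Theta_{11}$ is not in $\pi\mathbb Z$.

The set $U$ is open, and the map

$$\Phi(\mathbf t)=\big(\operatorname{dist}(\Theta,\pi\mathbb Z),\ t_0+R\cot\Theta\big)$$

is continuous on it.

**Lemma 3.** *Let lines $a_i,b_j$ have velocities $A_i=e^{2i\varphi_i}$ and $B_j=e^{2i\psi_j}$. Suppose that $a_i(t_{ij})=b_j(t_{ij})$ for $(i,j)\ne(3,3)$, with $\mathbf t\in U$, and that the six lines do not all coincide. Then $\varphi_i-\psi_j\equiv\pm\Theta_{ij}\pmod\pi$ with a common sign. Moreover, $a_3$ and $b_3$ collide, and their parameters are $(\gamma,t^*)=\Phi(\mathbf t)$.*

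*Proof.* Consider a $2\times2$ block of indices avoiding $(3,3)$, written as $\{1,2\}^2$ for convenience. Since $a_i(0)-b_j(0)=-t_{ij}(A_i-B_j)$, we have

$$\sum_{i,j\le 2}(-1)^{i+j}\,t_{ij}(A_i-B_j)=0.\tag{6}$$

If $A_1=B_1$, this reads

$$(t_{21}-t_{12})A_1+(t_{22}-t_{21})A_2+(t_{12}-t_{22})B_2=0 .$$

This is an affine relation with nonzero coefficients among three points of a circle, so the points are equal and the four lines coincide. Each remaining line in turn collides with this common line twice, so all six coincide. We may therefore assume $A_i\ne B_j$ for all eight pairs.

Call the block a *parallelogram* if $A_1=A_2$ and $B_1=B_2$. If it is not one, (2) shows that the vectors $A_i-B_j$ span the plane. The real solutions of (6) then form a two-dimensional space. Constants are solutions. So is $\cot(\varphi_i-\psi_j)$, because

$$\cot(\varphi-\psi)\,(A-B)=i(A+B).$$

These two solutions are independent. Hence, on the block,

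$$t_{ij}=t_0'+R'\cot(\varphi_i-\psi_j)\tag{7}$$

for some real $t_0',R'$. Since the times are distinct, $R'\ne0$, $A_1\ne A_2$ and $B_1\ne B_2$.

Return to the whole pattern. If $A_1=A_2$, every block in rows 1 and 2 is a parallelogram, and (6) makes $t_{2j}-t_{1j}$ constant. A translation has no non-real fixed point, so this is excluded. Thus $A_1\ne A_2$ and $B_1\ne B_2$.

It follows that (7) holds on $\{1,2\}^2$, on $\{1,2\}\times\{1,3\}$ and on $\{1,3\}\times\{1,2\}$. Each of the last two blocks shares two times with the first, so the constants agree. The Möbius map $\cot x\mapsto\cot(x+\varphi_2-\varphi_1)$ fixes $\pm i$. Therefore $t_0'=t_0$ and $R'=\pm R$.

Finally,

$$a_i(0)-b_j(0)=-t_0(A_i-B_j)-iR'(A_i+B_j)$$

holds for eight pairs. Each side is a row term plus a column term, so it also holds for $(3,3)$. Since $\varphi_3-\psi_3\equiv\pm\Theta$, the target pair collides at time $t_0+R\cot\Theta$. ∎

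### 4.3 Counting Patterns

We now return to range $r>0$. Lines carry the measure $dx\,d\theta/2\pi$, where $x$ is the position at time $0$ and $\theta$ is the heading. Let $I$ be $(0,1)$ or $(1,2)$, and put

$$\mathcal M=\{(\gamma,t^*,u):\ t^*\in I,\ |u|<1\}.$$

**Lemma 4.** *For every $\varepsilon>0$ there are a continuous weight $w\ge0$ with compact support in $U$, a function $W$ and a margin $\vartheta>0$ such that the following hold as $r\to0$.*

*(a) Patterns of lines with $w(\mathbf t)>0$ are of two kinds. In a degenerate pattern, all six headings are within $o(1)$ of each other. In a regular pattern, the parameters $(\gamma,t^*,u)$ of the target pair lie in a fixed bounded set.*

*(b) For a target pair with fixed parameters, the integral of $w(\mathbf t)$ over all four helper lines that complete a pattern is $r^7\big(W(\gamma,t^*,u)+o(1)\big)$.*

*(c) $W\le1$ outside $\mathcal M$. Also, $W>1+3\vartheta$ on all but a fraction $2\varepsilon$ of $\mathcal M$, measured by (4).*

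*Proof.* **A first weight.** Choose a compact set $\mathcal S\subset(0,\pi/2]\times I$ that carries a fraction $1-\varepsilon$ of the measure $\sin\gamma\,d\gamma\,dt^*$. Choose a continuous function $k$ with values in $[0,1]$ that equals $1$ on $\mathcal S$ and has compact support $\mathcal S'\subset(0,\pi/2]\times I$.

Every $(\gamma,t^*)\in\mathcal S'$ arises from a configuration as in Lemma 3. To see this, take

$$a_i(t)=(t-t_0-iR)A_i,\qquad b_j(t)=(t-t_0+iR)B_j,$$

with $t_0=t^*-R\cot\gamma$, $\varphi_i=\gamma+\sigma_i\sin^2\gamma/R$, $\psi_j=-\tau_j\sin^2\gamma/R$ and $\sigma_3=\tau_3=0$. As $R\to\infty$, the collision times tend to $t^*-\sigma_i-\tau_j$. Take $\sigma_1,\sigma_2,\tau_1,\tau_2$ generic and slightly larger than $t^*$. The eight limits are then distinct and lie in $(-3,0)$, so $\mathbf t\in U$ for large $R$.

The construction is continuous in $(\gamma,t^*)$. By compactness, some continuous $\chi\ge0$ with compact support in $U$ is positive on one such configuration for each point of $\mathcal S'$.

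As $r\to0$, any sequence of patterns of lines with times in the support of $\chi$ has a subsequence that converges, after translation, to six lines with exact collisions. So each pattern is uniformly close either to six coincident lines or to a configuration of Lemma 3. These are the degenerate and the regular patterns. In a regular pattern, the six headings are bounded away from one another and $(\gamma,t^*)=\Phi(\mathbf t)+o(1)$.

**Coordinates.** Fix the target pair. Describe a helper $a$ by three numbers: the time $t^*-\sigma$ of its closest approach to $b_3$, the ratio $\xi=\omega(a,b_3)/r$, and $X=\cot\alpha$, where $\varphi=\varphi_3+\alpha$ and $0<\alpha<\pi$. Describe a helper $b$ likewise by $t^*-\tau$, $\zeta=\omega(a_3,b)/r$ and $Y=\cot\alpha'$, where $\psi=\psi_3+\alpha'$. Then

$$a(t^*)-b(t^*)=\sigma(A-B_3)+\tau(A_3-B)+r\big[\xi e^{i(\varphi+\psi_3)}+\zeta e^{i(\varphi_3+\psi)}-ue^{i(\varphi_3+\psi_3)}\big].$$

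Write $\hat X=\sqrt{1+X^2}$ and $\hat Y=\sqrt{1+Y^2}$. By (2),

$$\hat X\hat Y\,\omega(a,b)=f-g+r\big[\xi\hat XY+\zeta X\hat Y+u(1-XY)\big],\tag{8}$$

where $f=2\sigma(\cos\gamma+X\sin\gamma)$ and $g=2\tau(\cos\gamma-Y\sin\gamma)$.

Put $z_{ij}=\hat X_i\hat Y_j\,\omega(a_i,b_j)/r$ for $i,j\le2$. The eight meetings require

$$|\xi_i|<1,\qquad|\zeta_j|<1,\qquad|z_{ij}|<\hat X_i\hat Y_j.\tag{9}$$

The terms $f$ and $g$ cancel in the alternating sum of (8), which leaves

$$\begin{aligned}u(X_1-X_2)(Y_1-Y_2)={}&(\xi_1\hat X_1-\xi_2\hat X_2)(Y_1-Y_2)+(\zeta_1\hat Y_1-\zeta_2\hat Y_2)(X_1-X_2)\\&-z_{11}+z_{12}+z_{21}-z_{22}.\end{aligned}\tag{10}$$

In a regular pattern, the $X_i$ and $Y_j$ are bounded and $(X_1-X_2)(Y_1-Y_2)$ is bounded away from zero. So $u$ is bounded. This proves (a) for any weight supported within the support of $\chi$.

**The limit.** Let $(\gamma,t^*)\in\mathcal S'$. For small $r$ only regular patterns occur, and $\sigma_i,\tau_j$ are bounded away from zero. We may thus use $f$ and $g$ as coordinates in place of $X$ and $Y$. As in (4), the measure of a helper is $r\,d\sigma\,df\,d\xi$, or $r\,d\tau\,dg\,d\zeta$, times a positive continuous function of its first two coordinates.

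Substitute $f_2=f_1+rx$ and $g_j=f_1+ry_j$. This brings the total power of $r$ to seven. By (8) and (9), all variables stay bounded, so dominated convergence applies. In the limit, the headings and times depend only on $(\sigma_1,\sigma_2,\tau_1,\tau_2,f_1)$. For fixed $\xi_i$ and $\zeta_j$, the variables $(x,y_1,y_2)$ parametrize the solutions $(z_{ij})$ of (10) with constant Jacobian.

Therefore $r^{-7}$ times the integral of $\chi$ tends to

$$V(\gamma,t^*,u)=\int\chi(\mathbf t)\,\Gamma\,F\big(u(X_1-X_2)(Y_1-Y_2)\big)\,d\sigma_1\,d\sigma_2\,d\tau_1\,d\tau_2\,df_1 .$$

Here $\Gamma$ is positive, continuous and independent of $u$. The function $F$ is the density of the right side of (10) when its eight variables are independent and uniform on the ranges (9). The integrand is continuous with compact support, so $V$ is continuous.

**Monotonicity.** The density $F$ is a convolution of eight centered uniform densities, with half-widths

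$$\hat X_i\hat Y_j,\qquad\hat X_i|Y_1-Y_2|,\qquad\hat Y_j|X_1-X_2|.$$

It is even and log-concave. We have $|\hat Y_1-\hat Y_2|\le|Y_1-Y_2|\le\hat Y_1+\hat Y_2$, and likewise for $X$. So each half-width is smaller than the sum of the others.

Convolve in decreasing order of width. Convolving a density $G$ with a uniform density of half-width $h$ gives the derivative $(G(x+h)-G(x-h))/2h$. Each step therefore reduces the half-length of the flat top of the density by $h$, until no flat top remains. So $F$ has a unique maximum. By log-concavity, it is strictly decreasing on the positive part of its support.

For $|u|\le1$ the argument of $F$ lies in the interior of the support, because $|X_1-X_2||Y_1-Y_2|<\sum\hat X_i\hat Y_j$. It follows that $V(\gamma,t^*,1)>0$, and that $V(\gamma,t^*,u)>V(\gamma,t^*,1)$ exactly when $|u|<1$.

**Normalization.** Set

$$w(\mathbf t)=\frac{\chi(\mathbf t)\,k(\Phi(\mathbf t))}{V(\Phi(\mathbf t),1)},\qquad W(\gamma,t^*,u)=\frac{k(\gamma,t^*)\,V(\gamma,t^*,u)}{V(\gamma,t^*,1)},$$

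with both equal to zero where $k=0$. Since $\Phi(\mathbf t)=(\gamma,t^*)+o(1)$, statement (b) follows. We have $W\le1$ outside $\mathcal M$ and $W>1$ on $\mathcal S\times(-1,1)$. A small enough $\vartheta$ gives (c). ∎

### 4.4 Proof of Theorem 1

Take $t=0$ and $p=\beta\delta$. Take $w$ and $\vartheta$ from Lemma 4, noting that they do not depend on $\delta$. With observation window $(-3\delta,0)$, give each pair the score

$$S=\frac1{n^4r^7\delta}\sum w(\mathbf t/\delta),$$

where the sum is over all patterns with that target pair. The rule predicts a meeting in $\delta I$ if $S>1+2\vartheta$.

We condition throughout on $\mathcal F_{-T_0}$, with $T_0$ so large that Lemma 1 applies from time $-3\delta$ with a small $\eta$. Call a node *straight* if it does not turn in $(-3\delta,2\delta)$. Write $S=S_1+S_2$, where $S_1$ comes from regular patterns of six straight nodes.

**The remainder $S_2$.** On the support of $w$, the eight times are separated by a positive constant. Fix six nodes with the uniform law, and fix their turning times. Let $q_c$ be the function of Lemma 2 for a node $c$, with the corresponding separation. Let $E$ be the event that the four meetings among the helpers occur at times so separated.

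The probability of a pattern with positive weight is at most $\mathbb E[1_E\,q_{b_3}(a_1,a_2)\,q_{a_3}(b_1,b_2)]$. By Hölder's inequality and Lemma 2(b),

$$\mathbb E[1_E\,q_{b_3}^2]\le\mathbb E[q_{b_1}q_{b_2}q_{b_3}^2]\le C_wr^8\delta^2 ,$$

where $C_w$ may depend on $w$ but not on $\delta$. The same bound holds with the two families exchanged. By Cauchy–Schwarz, the probability of the pattern is at most $C_wr^8\delta^2$.

One of the six nodes fails to be straight with probability at most $C\delta$. Such patterns therefore contribute at most $C_w\delta p$ to $\mathbb ES_2$.

In a degenerate pattern, the headings of $a_1$ and $a_2$ are within $o(1)$. Adding $b_1,b_2,b_3,a_3$ in turn by Lemma 2(a) bounds its probability by $o(r^8)$. Markov's inequality now gives

$$\Pr(S_2>\vartheta)\le(C_w\delta+o(1))\,p/\vartheta ,$$

which is at most $\varepsilon p$ for small $\delta$ and large $n$.

**The main term $S_1$.** Condition also on a straight target pair with parameters $(\gamma,\delta t^*,u)$. After scaling space and time by $\delta$, the integral in Lemma 4(b) becomes $\delta^8(r/\delta)^7(W+o(1))$. Hence

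$$(1-C\delta)(1-\eta)^4W-o(1)\le\mathbb ES_1\le(1+\eta)^4W+o(1).$$

Patterns with disjoint helpers are independent. Given one pattern, the expected number of patterns in $S_1$ that share a helper with it is $O(1)$. Indeed, the missing helpers can be added in an order in which each must meet a target node and a helper already placed. By Lemma 2(a), each addition contributes a factor $O(nr^2)=O(1)$. Thus

$$\operatorname{Var}S_1=O(n^{-4}r^{-7})=O(r).$$

For small $\delta$ and $\eta$, the following therefore hold with probability tending to one: $S_1>1+2\vartheta$ if $W>1+3\vartheta$, and $S_1\le1+\vartheta$ if $W\le1$. By Lemma 4(a), $S_1=0$ outside a bounded set of parameters. By (4) and bounded convergence, the exceptions have total probability $o(p)$.

**The remaining errors.** The target pair fails to be straight and meets in $\delta I$ with probability at most $C\delta p$. For a straight pair, meeting in $\delta I$ and having scaled parameters in $\mathcal M$ differ with probability $o(p)$. The exceptional part of $\mathcal M$ in Lemma 4(c) has probability at most $C\varepsilon p$.

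The total error probability is at most $C\varepsilon p$, uniformly in the pair and the past. Rescaling $\varepsilon$ proves the theorem. ∎

## 5 Delay-Throughput Tradeoff

**Theorem 2.** *In the model of Section 3,*

$$D^*(\rho)=\begin{cases}\Theta(1),&0<\rho<1/2,\\ \Theta(1/\beta),&1/2<\rho<1.\end{cases}$$

*In physical time these orders are $\Theta(\sqrt n)$ and $\Theta(n)$. Both lower bounds also hold for algorithms that know all past and future trajectories, but not the future coins.*

The threshold has a simple explanation. At full load, the network can afford two transmissions per packet. A fast packet needs four on average: one from the source to a holder, two from the holder to nodes about to meet the destination, and one into the destination. Two such nodes are needed on average because the coin favors each with probability $1/2$.

### 5.1 Proof of Necessity

**Lemma 5.** *For large $n$, every algorithm, even one that knows all trajectories, has $D\ge1/32$. If $1/2<\rho<1$, it also has $D\ge(\rho-1/2)^2/(64\beta)$.*

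*Proof.* Transmissions occur at total rate at most $n^2\beta/2=2n\lambda/\rho$. More than three quarters of the packets arrive when their source and destination are at least $1/4$ apart. To be delivered within time $1/16$, such a packet needs at least $1/(8r)$ hops. At most a fraction $16r/\rho=o(1)$ of the packets can have that many. This proves the first bound.

For the second, put $\theta=(\rho-1/2)/8$ and $D_0=\theta/\beta$, and suppose that $D<\theta D_0$. Call a packet *prompt* if its delay is at most $D_0$. Prompt packets are delivered at long-run expected rate $\Lambda\ge(1-\theta)n\lambda$.

Consider a meeting of an ordered pair $(c,z)$ at time $t$, and let $s$ be the source whose destination is $z$. Call the meeting *fresh* if $c\ne s$ and $c$ met neither $s$ nor $z$ in $[t-D_0,t)$. We claim that ordered meetings that are not fresh have total rate at most $(3\theta+o(1))n^2\beta$.

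The case $c=s$ has total rate $n\beta$. Otherwise, consider the meetings of $(c,z)$ in a unit interval $[k,k+1)$. Take $T_0$ from Lemma 1 with $(1+\eta)^2\le2$. There are three cases.

- Those preceded within time $D_0$ by a meeting of $c$ with $s$ have expected number at most $\beta\cdot\beta D_0$, since $s$ moves independently.
- Those preceded by a meeting of $c$ with $z$ in $[k-D_0,k-T_0]$ have expected number at most $2\beta\cdot\beta D_0$, by Lemma 1.
- Those preceded by a meeting of $c$ with $z$ after time $k-T_0$ have expected number $o(\beta)$. Given the headings and turning times, the relative motion is a polygonal path with a uniform starting point. Almost surely its segments have distinct irrational slopes. The starting points that give two meetings then have area $O(r^2)$, and each gives boundedly many meetings. The conditional mean number of all meetings is at most $4r(T_0+1)$, so dominated convergence applies.

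This proves the claim.

Call a fresh meeting *loaded* if $c$ received a packet for $z$ in $[t-D_0,t)$. This is settled before the coin is tossed. A prompt delivery at a fresh meeting needs a loaded meeting at which $c$ is the transmitter. So the expected number of loaded meetings is at least twice that of such deliveries.

Charge each loaded meeting to a transmission that loaded it. Fresh meetings of the same ordered pair are more than $D_0$ apart, so these transmissions are distinct. None of them leaves the source of its packet or enters its destination.

In addition, each prompt packet needs a transmission out of its source and one into its destination. These coincide only at source-destination meetings. Therefore

$$\frac{n^2\beta}2\ \ge\ 2\Lambda-n\beta+2\big(\Lambda-(3\theta+o(1))n^2\beta\big).$$

Since $n\lambda=\rho n^2\beta/4$, this gives $\rho-1/2\le7\theta+o(1)$, a contradiction. ∎

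### 5.2 Proof of Sufficiency

Both of our algorithms work in *sessions* of fixed length $T$. At the start of a session, each source fills $N$ *slots* with waiting packets, adding dummies if it has too few. Dummies are handled like real packets. The source keeps every undelivered packet for a later session.

**Lemma 6.** *Suppose that $\lambda T\ge1$ and $N=O(\lambda T)$. Suppose also that, for some fixed $\theta>0$, every flow has at least $(1+\theta)\lambda T$ slots delivered in expectation in each session, conditionally on the past. Then $D=O(T)$.*

*Proof.* For one flow, let $Q_k$ be the backlog at the start of session $k$. Let $S_k\le N$ be the number of slots delivered in the session and $A_k$ the number of arrivals. If $Q_k\ge N$, then $Q_{k+1}=Q_k-S_k+A_k$. Otherwise $Q_{k+1}\le N+A_k$. In both cases,

$$\mathbb E[Q_{k+1}^2-Q_k^2\mid\text{past}]\le-2\theta\lambda T\,Q_k+O(N^2).$$

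Summing over $k$ shows that the long-run average of $\mathbb EQ_k$ is $O(\lambda T)$. During the session, the backlog is at most $Q_k+A_k$. ∎

Time is divided into *frames* of length $\delta$, and $p=\beta\delta$. Only the first meeting of a pair in a frame is used.

**Lemma 7.** *For every fixed $\rho<1$, we have $D^*(\rho)=O(1/\beta)$.*

*Proof.* We use two-hop relaying [3]. Take $\delta$ and $\eta$ at most $\varepsilon$, and let $M$ be a large integer. A session consists of an idle period $T_0$ and two halves of $\lceil2M/p\rceil$ frames each. In the first half, each source sends up to $M$ slots to each of its $n-2$ relays. In the second half, the relays forward them.

Let $X$ be the number of frames in one half in which a given node can transmit to another given node. By (5), $|\mathbb EX-M|\le C\varepsilon M$. Apply (5) again to pairs of frames more than $T_0$ apart, and bound the other pairs trivially. This gives

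$$\mathbb EX^2\le\big((1+C\varepsilon)M+2T_0/\delta+3\big)\mathbb EX .$$

For large $M$, it follows that $\mathbb E(M-X)^+\le C\sqrt\varepsilon M$. Each flow thus has at least $(1-C\sqrt\varepsilon)(n-2)M$ slots delivered in expectation, in time $T=(4+o(1))M/\beta$. For small $\varepsilon$, Lemma 6 applies. ∎

We now turn to $\rho<1/2$. Fix a small $\varepsilon$, and put $\eta=\varepsilon/4$ and $m=\lfloor np/4\rfloor$.

Split the nodes into five nearly equal groups. To predict the meetings of a pair, apply Theorem 1, with accuracy $\varepsilon^2$, to the pair together with each group, and take the majority. Choose $\delta\le\varepsilon$ and $T_0$ to suit both Theorem 1 and Lemma 1. Any two other nodes are absent from at least three groups. So, conditionally on $\mathcal F_{t-T_0}$, we have the following property.

**(P)** For any pair and any two other nodes, the event that a given prediction for the pair is wrong is contained in an event of probability at most $3\varepsilon^2p$ that is independent of those two nodes.

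A *round* consists of two frames. A *pool* is a simple bipartite graph in which an edge $(h,z)$, with $h\ne z$, means that the *holder* $h$ has a packet for the destination $z$. Algorithm 1 drains one pool and fills the next.

---

**Algorithm 1. One round.**

*Input: a pool $G$ of maximum degree at most $K$, and the next pool $G'$. Put $\Delta=\lceil(1+\varepsilon)Kp\rceil$.*

1. Predict the pairs that will meet in each frame. An *option* is a triple $(h,c,z)$ of distinct nodes such that $(h,z)\in G$, the pair $h,c$ is predicted to meet in frame 1, and the pair $c,z$ is predicted to meet in frame 2.
2. For each $c$, regard its options as a bipartite graph between holders and destinations. Delete the options that have an end of degree above $\Delta$. Properly color the remaining edges with $\Delta$ colors, using König's theorem. *Book* the options of one uniformly random color, independently for each $c$.
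3. In frame 1, for each booked option, $h$ copies its packet to $c$ if they meet and $h$ is the transmitter.
4. In frame 2, $c$ sends that copy, if it has it, to $z$ if they meet and $c$ is the transmitter. Delivered packets leave $G$.
5. If the first meeting of a booked option took place, the ordered pair $(c,z)$ is *free* when the coin of that meeting chose $c$. Every other ordered pair is made free by a separate fair coin.
6. In frame 2, if $s$ is the transmitter at a meeting with $h$ and $(s,h)$ is free, then $s$ sends a new slot of its own flow, up to $m$ slots per round. It skips its destination and the nodes that already hold one of its packets in $G'$. Each receiver adds these packets to $G'$, keeping a uniformly random $m$ of them if it received more.
7. Each vertex of $G$ with degree above $K-m$ drops the excess, chosen uniformly among its packets.

---

**Lemma 8.** *There is an integer $H\ge\varepsilon^{-2}$, depending on $\varepsilon,\delta,\kappa$, for which the following holds for large $n$. Consider a round starting at time $t$, with pools determined by $\mathcal F_{t-T_0}$. Suppose that $\varepsilon Hm\le K\le Hm$ and that $G'$ has maximum degree at most $Hm$. Conditionally on $\mathcal F_{t-T_0}$, each flow has in expectation at most $C\varepsilon m$ packets dropped in step 7, and at least $(1-C\varepsilon)m$ packets added in step 6.*

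*Proof.* Since $mp\to16\kappa\delta^2/\pi^2>0$, we can make $Kp$ as large as we wish by choosing $H$ large.

**Delivery of one packet.** Fix $(h,z)\in G$. Call $c$ a *courier* if it meets $h$ in frame 1 and $z$ in frame 2, at times at least $\varepsilon\delta$ apart. Let $Z$ be the number of couriers. By (5), $\mathbb EZ\ge(1-C\varepsilon)np^2$. By Lemma 2(b), $\mathbb EZ^2$ is bounded by a constant independent of $H$ and $n$.

By (P) and (5), a given $c$ is a courier with one of its two meetings unpredicted with probability at most $C\varepsilon^2p^2$.

Next consider the degree of $h$ in the graph of $c$. Apart from $z$, it counts destinations that really meet $c$ and destinations wrongly predicted to do so.

- Given the trajectories of $h,c,z$, the first count is at most a sum of $K$ independent indicators, each of mean at most $(1+\varepsilon/4)p$. For large $H$, Chebyshev's inequality shows that it exceeds $(1+\varepsilon/2)Kp-1$ with probability at most $\varepsilon$.
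- By (P), the second count, multiplied by the indicator that $c$ is a courier, has mean at most $CK\varepsilon^2p^3$. So the probability that $c$ is a courier and this count exceeds $\varepsilon Kp/2$ is at most $C\varepsilon p^2$.

The same bounds apply to the degree of $z$. Hence the number $Z'$ of couriers whose options exist and survive the deletion in step 2 satisfies $\mathbb EZ'\ge(1-C\varepsilon)np^2$.

Given the trajectories, each of these couriers delivers the packet with probability $1/(4\Delta)$, independently of the others. For large $H$, the packet is therefore delivered with probability at least

$$\frac{\mathbb EZ'}{4\Delta}-\frac{\mathbb EZ^2}{(4\Delta)^2}\ \ge\ (1-C\varepsilon)\frac mK.\tag{11}$$

**An upper tail bound.** Suppose that $X$ is a sum of indicators, with at most one for each node that a given node meets in a given frame. Suppose that, given all trajectories and colors, each indicator has mean at most $1/4$ and depends on boundedly many of the others. By (5) and a variance bound,

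$$\mathbb E(X-m)^+\le\eta m+O(\sqrt m)\le\varepsilon m.\tag{12}$$

This remains true conditionally on the trajectories of the given node and of one other node.

**Dropped packets.** Let $X_y$ be the number of packets delivered at a vertex $y$ of $G$. Each coin affects at most two booked options. So (12) applies to the number of successful options at $y$, which is at least $X_y$.

A vertex of initial degree at most $K-m$ has no excess. For any other vertex, (11) and $K\ge m/\varepsilon$ give $\mathbb EX_y\ge(1-C\varepsilon)m$. Its expected excess is thus at most

$$\mathbb E(m-X_y)^+=m-\mathbb EX_y+\mathbb E(X_y-m)^+\le C\varepsilon m .$$

A flow loses the excess of its destination. Each of its at most $K$ packets is also dropped by its holder with probability at most $C\varepsilon m/(K-m)$. Its total expected loss is at most $C\varepsilon m$.

**Added packets.** Call $(s,h)$ *usable* if it is free and $s$ is the transmitter at a meeting with $h$ in frame 2. Given the trajectories and colors, each ordered pair that meets is usable with probability exactly $1/4$. Each coin affects at most two of these events.

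By (5), a source $s$ has at least $(1-C\varepsilon)m$ usable pairs in expectation. By (12), its cap of $m$ costs at most $\varepsilon m$. Skipped nodes cost at most $2(Hm+1)p=O(1)$. Finally, apply the conditional form of (12) to the usable pairs entering a node $h$. It shows that $h$ discards a packet of $s$ with probability at most $2p\varepsilon$. Summing over $h$ gives a loss of at most $C\varepsilon m$. ∎

*Proof of Theorem 2.* By Lemmas 5 and 7, it remains to show that $D^*(\rho)=O(1)$ for $\rho<1/2$.

Choose $J$ with $2\delta(J-1)\ge T_0$. A session starts with an idle period $T_0$. Its rounds are then assigned cyclically to $J$ *lanes*, each with its own pools. The pools of a lane are thus determined at least $T_0$ before each of its rounds.

Each lane runs $H+1$ phases of $H$ rounds. In every phase but the last, it fills a new pool, which has maximum degree at most $Hm$. In every phase but the first, it drains the previous pool using $K=Hm,(H-1)m,\dots$, and it abandons what remains once $K<\varepsilon Hm$. When there is nothing to drain, $G$ is empty.

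Each flow has $N=JH^2m$ slots. By Lemma 8, at least $(1-C\varepsilon)N$ of them are delivered in expectation. The session length is

$$T=T_0+2\delta JH(H+1),$$

which does not depend on $n$. The service rate of every flow is therefore at least

$$(1-C\varepsilon)\frac m{2\delta}=(1-C\varepsilon-o(1))\frac\mu2 .$$

For small $\varepsilon$ this exceeds $\lambda$ by a constant factor, and Lemma 6 gives $D=O(1)$. ∎

## 6 Numerical Example and Discussions

Lemma 3 can be checked by hand, and it is unaffected by shifting or rescaling time. Suppose that six nodes move in straight lines at a common speed and collide at the following times, in seconds.

| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | 0 | 65 | 117 |
| $a_2$ | 45 | 85 | 135 |
| $a_3$ | 75 | 105 | ? |

In the variable $x=(t-105)/60$, the map from the first row to the second is $x\mapsto(11x+3)/(11-3x)$. It fixes $\pm i$, so $t_0=105$ and $R=60$. The cotangents of $\Theta_{13},\Theta_{31},\Theta_{11}$ are $1/5,-1/2,-7/4$, which gives $\cot\Theta=1$. At time 135, the log therefore shows that $a_3$ and $b_3$ will collide at time 165, at a right angle.

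The dependence that we use involves six nodes at once. It cannot be seen by checking that the inter-meeting times of one pair are nearly exponential. Nor does it conflict with the simulations in [1], whose two-hop algorithm ignores the log. The bound (1) for the Poisson model itself is unaffected. What fails is its transfer to random direction mobility below half capacity.

Our results are asymptotic. We have not optimized the constants, and we claim no gain at small network sizes.

## 7 Conclusions

We studied constant-speed random direction mobility on a torus, at fixed density and with legs comparable to the side of the torus. In this model the meeting log predicts almost all meetings in the near future. With free access to the log, routing attains the same order of delay as with full knowledge of the trajectories, at every fixed load in $(0,1)$ other than $1/2$. That order is $\sqrt n$ below half capacity and $n$ above it.

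The load $\rho=1/2$ remains open. Our proofs do not cover reflecting boundaries, random waypoint mobility or unequal speeds, although Lemma 3 applies to any straight motion at a common speed. The cost of distributing the log is also left open.

## References

1. Y. Chen, Y. Shen, J. Zhu and X. Jiang, "Capacity and delay-throughput tradeoff in ICMNs with Poisson meeting process," arXiv:1310.8374, 2013.
2. R. Groenevelt, P. Nain and G. Koole, "The message delay in mobile ad hoc networks," *Performance Evaluation*, vol. 62, 2005.
3. M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Networking*, vol. 10, 2002.
4. M. J. Neely and E. Modiano, "Capacity and delay tradeoffs for ad hoc mobile networks," *IEEE Trans. Information Theory*, vol. 51, 2005.
5. G. Sharma, R. Mazumdar and N. B. Shroff, "Delay and capacity trade-offs in mobile ad hoc networks: a global perspective," *IEEE/ACM Trans. Networking*, vol. 15, 2007.
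6. P. Jacquet, B. Mans and G. Rodolakis, "On space-time capacity limits in mobile and delay tolerant networks," arXiv:0912.3441, 2009.
7. P. Jacquet, S. Malik, B. Mans and A. Silva, "On the throughput-delay trade-off in georouting networks," arXiv:1108.0072, 2011.
8. F. Bogo and E. Peserico, "Optimal throughput and delay in delay-tolerant networks with ballistic mobility," *Proc. ACM MobiCom*, 2013.
9. A. Lindgren, A. Doria and O. Schelén, "Probabilistic routing in intermittently connected networks," *ACM Mobile Computing and Communications Review*, vol. 7, 2003.
10. J. Whitbeck, M. Dias de Amorim and V. Conan, "Plausible mobility: inferring movement from contacts," arXiv:1001.3673, 2010.
11. P. Tabaghi, I. Dokmanić and M. Vetterli, "Kinetic Euclidean distance matrices," arXiv:1811.03193, 2018.
12. Y.-H. Li, I. Shomorony and O. Milenkovic, "Positional identifiability from pairwise collision data," arXiv:2605.23073, 2026.
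13. D. Hilbert and S. Cohn-Vossen, *Geometry and the Imagination*, Chelsea, 1952.
14. S. E. Payne and J. A. Thas, *Finite Generalized Quadrangles*, Pitman, 1984.
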